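\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tg}{\widetilde{\nabla}f}

\title{A Short Proof of the Early Stopping Theorem\\ for the Gradient Method with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the gradient method for a smooth, possibly non-convex function under the Polyak--\L{}ojasiewicz condition, when the gradient is known up to a bounded additive error. Stonyakin, Kuruzov and Polyak proved that early stopping gives a point which is nearly optimal in value and not far from the starting point. We give a shorter proof of their theorem. After a shift by the noise level, the square root of the function gap controls the length of each step, so the distance estimate becomes a telescoping sum and needs no convergence rate. The resulting estimate is also stronger: it does not contain the Lipschitz constant, and it is optimal up to an absolute factor. The same argument covers the method with an adaptive step-size.

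\medskip
\noindent\textbf{Keywords:} Polyak--\L{}ojasiewicz Condition $\cdot$ Inexact Gradient $\cdot$ Early Stopping $\cdot$ Length of the Trajectory

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 90C26 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

The gradient method can converge linearly without any convexity. Let $f:\mathbb{R}^n\to\mathbb{R}$ have minimal value $f^*$ and an $L$-Lipschitz gradient in the Euclidean norm, so that
\begin{equation}\label{smooth}
f(y)\leqslant f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\quad\forall x,y\in\mathbb{R}^n.
\end{equation}
Suppose also that the Polyak--\L{}ojasiewicz condition (PL-condition) holds with a constant $\mu>0$:
\begin{equation}\label{PL}
2\mu\,(f(x)-f^*)\leqslant\|\nabla f(x)\|^2\quad\forall x\in\mathbb{R}^n.
\end{equation}
Both assumptions are in force throughout. Taking $y=x-\frac1L\nabla f(x)$ in \eqref{smooth} gives $\|\nabla f(x)\|^2\leqslant2L(f(x)-f^*)$, so $\mu\leqslant L$ unless $f$ is constant.

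With exact gradients and step-size $1/L$, each iteration multiplies the gap $f(x_k)-f^*$ by at most $1-\mu/L$ \cite{Polyak,Karimi}. In addition, the whole trajectory has length $O\bigl(\sqrt{(f(x_0)-f^*)/\mu}\bigr)$; see \cite[Theorem~5.2]{Oymak} and \cite[Theorem~9]{Gupta}. The latter fact is proved by following the decrease of $\sqrt{f(x_k)-f^*}$, an idea that goes back to \L{}ojasiewicz \cite{Loj} (see also \cite{Absil,Bolte}).

\subsection{The setting of the problem}

Now let the method see only an inexact gradient:
\begin{equation}\label{method}
x_{k+1}=x_k-\frac1L\tg(x_k),\qquad\|\tg(x)-\nabla f(x)\|\leqslant\Delta,
\end{equation}
where $\Delta>0$. The errors can push the iterates arbitrarily far along a direction in which $f$ is constant. For this reason Stonyakin, Kuruzov and Polyak \cite{SKP} end the process as soon as
\begin{equation}\label{rule}
\|\tg(x_k)\|\leqslant\sqrt6\,\Delta,
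\end{equation}
or else after $N_*$ steps, where
\begin{equation}\label{Nstar}
N_*=\left\lceil\frac L\mu\,\ell\right\rceil,\qquad\ell=\ln\frac{\mu(f(x_0)-f^*)}{6\Delta^2}.
\end{equation}
Their main result (Theorem~2.3; we use the numbering of the arXiv version) states that the output point $\widehat x$ satisfies
\begin{gather}
f(\widehat x)-f^*\leqslant\frac{7\Delta^2}{\mu},\label{value}\\
\|\widehat x-x_0\|\leqslant\frac{2\Delta}{\mu}\sqrt{1+\frac L\mu}\;\lceil\ell\rceil+\frac{4\sqrt{L(f(x_0)-f^*)}}{\mu}.\label{dist}
\end{gather}
If $\ell\leqslant0$, no step is made and $x_0$ already satisfies \eqref{value}. For method \eqref{method} we therefore assume $\ell>0$.

The proof of \eqref{dist} in \cite{SKP} passes through the convergence rate. A descent inequality gives a linear rate for the gap. A second descent inequality, written in terms of $\tg$, bounds each squared step by the current gap. The rate is inserted into this bound, the square root is split in two, and a geometric series with ratio $\sqrt{1-\mu/L}$ is summed. Later work obtains distance estimates of the same form for an unknown noise level \cite{KSA}, carries the stopping rule over to saddle point problems \cite{Muratidi}, and gives convergence rates for more general errors \cite{Vasin}. We are not aware of another proof of \eqref{dist}.

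The aim of this note is to replace that chain of estimates by one telescoping sum. The square-root argument for exact gradients does not apply as it stands: it divides by $\sqrt{f(x_k)-f^*}$, which may be arbitrarily small compared with the noise. We use $\sqrt{2\mu(f(x_k)-f^*)+\Delta^2}$ instead. Related shifts, by the tail of a summable sequence of errors, occur in convergence proofs under the Kurdyka--\L{}ojasiewicz inequality (see, for example, \cite{Li}). Here the errors persist and the shift is constant. The descent inequality and the proof of \eqref{value} are standard and are essentially those of \cite{SKP}; the simplification concerns \eqref{dist}. None of the cited results is used in our proofs.

Section~\ref{sec:const} contains the complete proof of \eqref{value} and \eqref{dist}. Section~\ref{sec:adapt} is a supplement on the adaptive method of \cite{SKP}.

\section{The Approach and the Main Results}

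Throughout this section we write
\[
D=\sqrt{\mu(f(x_0)-f^*)},\qquad
r_k=\sqrt{2\mu(f(x_k)-f^*)+\Delta^2},\qquad
b_k=\sqrt{\|\nabla f(x_k)\|^2+\Delta^2}.
\]
By PL-condition \eqref{PL}, we have $\Delta\leqslant r_k\leqslant b_k$.

\subsection{The gradient method with a constant step-size}\label{sec:const}

For a step of method \eqref{method}, completing the square in \eqref{smooth} gives
\[
2L\bigl(f(x_k)-f(x_{k+1})\bigr)\geqslant\|\nabla f(x_k)\|^2-\|\tg(x_k)-\nabla f(x_k)\|^2,
\]
and hence
\begin{equation}\label{descent}
r_k^2-r_{k+1}^2\geqslant\frac\mu L\,(b_k^2-2\Delta^2).
\end{equation}
Both estimates follow from this inequality.

\medskip\noindent\textbf{The function value.}
Since $b_k\geqslant r_k$, inequality \eqref{descent} gives $r_{k+1}^2-2\Delta^2\leqslant(1-\mu/L)(r_k^2-2\Delta^2)$. Therefore
\begin{equation}\label{atNstar}
r_{N_*}^2\leqslant2\Delta^2+e^{-\ell}\cdot2D^2=14\Delta^2,
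\end{equation}
so $x_{N_*}$ satisfies \eqref{value}. So does any point $x_k$ at which \eqref{rule} holds, because there $2\mu(f(x_k)-f^*)\leqslant\|\nabla f(x_k)\|^2\leqslant(\sqrt6+1)^2\Delta^2<14\Delta^2$.

\medskip\noindent\textbf{The distance.}
The left side of \eqref{descent} is at most $2r_k(r_k-r_{k+1})$. The right side is at least $\frac\mu L\,r_k(b_k-2\Delta)$, since $\Delta\leqslant r_k\leqslant b_k$. Cancelling $r_k$, we get
\[
\|x_{k+1}-x_k\|\leqslant\frac{b_k+\Delta}{L}\leqslant\frac2\mu\,(r_k-r_{k+1})+\frac{3\Delta}{L}.
\]
We sum these inequalities and use $r_N\geqslant\Delta$:
\begin{equation}\label{length}
\mu\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|\leqslant2(r_0-\Delta)+3\Delta\,\frac{\mu N}{L}.
\end{equation}
If $N\leqslant N_*$, then $\mu N/L\leqslant\ell+1$, and the right side is at most $2r_0+\Delta(1+\ell)+2\Delta\ell$. Finally, $D=\sqrt6\,\Delta e^{\ell/2}\geqslant\Delta(2+\ell)$. Hence $\Delta(1+\ell)\leqslant D$ and $2r_0=\sqrt{8D^2+4\Delta^2}\leqslant3D$, so the right side of \eqref{length} is at most $4D+2\Delta\ell\leqslant6D$. We have proved the following theorem.

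\begin{theorem}\label{thm:main}
Let $f$ satisfy \eqref{smooth} and \eqref{PL}, and let $\widehat x=x_N$ be produced by method \eqref{method}, where either
\begin{enumerate}
\item $N=N_*$, or
\item $N\leqslant N_*$ and stopping rule \eqref{rule} holds at $x_N$.
\end{enumerate}
Then $f(\widehat x)-f^*\leqslant7\Delta^2/\mu$ and
\begin{equation}\label{newdist}
\|\widehat x-x_0\|\leqslant\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|
\leqslant\frac{2\Delta}{\mu}\,\ell+4\sqrt{\frac{f(x_0)-f^*}{\mu}}
\leqslant6\sqrt{\frac{f(x_0)-f^*}{\mu}}.
\end{equation}
In particular, since $L\geqslant\mu$, estimate \eqref{dist} holds.
\end{theorem}

\begin{remark}
The two-term bound in \eqref{newdist} is \eqref{dist} with the ceiling and the factors $\sqrt{1+L/\mu}$ and $\sqrt{L/\mu}$ deleted. These factors arise in \cite{SKP} when the decrease $f(x_k)-f(x_{k+1})$ is replaced by the whole gap $f(x_k)-f^*$. The order of \eqref{newdist} cannot be improved. Indeed, $f(x)=\frac\mu2\|x\|^2$ satisfies the assumptions for every $L\geqslant\mu$, and every point satisfying \eqref{value} lies at distance at least $\sqrt{2(f(x_0)-f^*)/\mu}-\sqrt{14}\,\Delta/\mu$ from $x_0$.
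\end{remark}

\begin{remark}
Computing $N_*$ requires $\mu$ and $f^*$, so one may prefer to use rule \eqref{rule} alone (compare \cite[Remark~2.4]{SKP}). As long as \eqref{rule} fails, $\|\nabla f(x_k)\|>(\sqrt6-1)\Delta>\sqrt2\,\Delta$, and by \eqref{descent} each step lowers $r_k^2$ by more than $\mu\Delta^2/L$. Since $r_k^2\geqslant\Delta^2$, the rule is first met at some $N<2L(f(x_0)-f^*)/\Delta^2$. This recovers \cite[Theorem~2.2]{SKP}. Counting from \eqref{atNstar} instead gives $N\leqslant N_*+13L/\mu$. By \eqref{length}, the output then satisfies
\[
\|x_N-x_0\|\leqslant6\sqrt{\frac{f(x_0)-f^*}{\mu}}+\frac{39\Delta}{\mu}.
\]
\end{remark}

\subsection{The gradient method with an adaptive step-size}\label{sec:adapt}

When $L$ is unknown, Algorithm~1 of \cite{SKP} selects the step-size from inexact function values $\widetilde f$ with $|\widetilde f-f|\leqslant\delta$. Its parameters are a lower bound $L_{\min}$ and an initial guess, which we denote by $L_{-1}$. Iteration $k$ starts with $L_k=\max\{L_{k-1}/2,L_{\min}\}$ if $k\geqslant1$, and with $L_0=L_{-1}$ if $k=0$. It doubles $L_k$ until the trial point $x_{k+1}=x_k-\frac1{2L_k}\tg(x_k)$ passes the test
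\begin{equation}\label{test}
\widetilde f(x_{k+1})\leqslant\widetilde f(x_k)+\langle\tg(x_k),x_{k+1}-x_k\rangle+L_k\|x_{k+1}-x_k\|^2+\frac{\Delta^2}{2L_k}+2\delta.
\end{equation}
The argument of Section~\ref{sec:const} leads to the next result. The details are in Appendix~\ref{app}.

\begin{theorem}\label{thm:adapt}
Let $16L\delta\leqslant\Delta^2$ and $\mu/4\leqslant L_{\min}\leqslant L_{-1}\leqslant2L$. Put $\gamma=L/L_{\min}$ and suppose that $T=\mu(f(x_0)-f^*)/\Delta^2\geqslant1$. Stop the adaptive method at the first $N$ for which $\|\tg(x_N)\|\leqslant2\Delta$ or $N=\lceil\frac{8L}{\mu}\ln T\rceil$. Then $f(x_N)-f^*\leqslant5\Delta^2/\mu$,
\begin{equation}\label{adaptdist}
\|x_N-x_0\|\leqslant\frac{8\gamma\Delta}{\mu}\ln T+7\sqrt{\frac{f(x_0)-f^*}{\mu}},
\end{equation}
and at most $2N+\log_2(2L/L_{-1})$ trial points are computed.
\end{theorem}

\begin{remark}
Since $\frac12\leqslant\gamma\leqslant4L/\mu$ and $L\geqslant\mu$, estimate \eqref{adaptdist} implies, term by term, the bound
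\[
\|x_N-x_0\|\leqslant\frac{8\Delta}{\mu}\sqrt{\frac{\gamma^2}{2}+\frac{4\gamma L}{\mu}}\,\ln T+\frac{16\sqrt{\gamma L(f(x_0)-f^*)}}{\mu}
\]
of \cite[Theorem~2.7]{SKP}. The condition $L_{-1}\leqslant2L$ is implicit in that paper, whose proof uses $L_k\leqslant2L$ for all $k$.
\end{remark}

\section{Conclusion}

Both parts of the early stopping theorem of \cite{SKP} follow from the single inequality \eqref{descent}. Read as a contraction for $r_k^2-2\Delta^2$, it gives the accuracy of the output point. Divided by $r_k$, it telescopes and gives the length of the trajectory. Up to the stopping time, the noisy method with step-size $1/L$ thus obeys the same length bound as the exact method, apart from an absolute factor.

\appendix

\section{Proof of Theorem \ref{thm:adapt}}\label{app}

\noindent\textbf{The number of trials.}
By \eqref{smooth} and the inequality $\Delta s\leqslant\frac{L_k}{2}s^2+\frac{\Delta^2}{2L_k}$ with $s=\|x_{k+1}-x_k\|$, test \eqref{test} is passed whenever $L_k\geqslant L$. Only values below $L$ are doubled, so $L_{\min}\leqslant L_k\leqslant2L$ for all $k$. From now on $L_k$ is the accepted value. If iteration $k$ makes $i_k$ trials, then $L_k\geqslant2^{i_k-2}L_{k-1}$. Multiplying these inequalities gives $\sum_{k<N}i_k\leqslant2N+\log_2(2L/L_{-1})$.

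\medskip\noindent\textbf{The descent inequality.}
Put $g_k=\|\tg(x_k)\|$, so that $g_k>2\Delta$ for $k<N$. Test \eqref{test} gives
\[
f(x_k)-f(x_{k+1})\geqslant\frac{g_k^2}{4L_k}-\frac{\Delta^2}{2L_k}-4\delta.
\]
Since $4\delta\leqslant\frac{\Delta^2}{4L}\leqslant\frac{\Delta^2}{2L_k}$, we obtain for $k<N$
\begin{equation}\label{adescent}
r_k^2-r_{k+1}^2\geqslant\frac{\mu}{2L_k}\,(g_k^2-4\Delta^2)>0.
\end{equation}
We also have $r_k^2\leqslant b_k^2\leqslant(g_k+\Delta)^2+\Delta^2$, which implies
\begin{equation}\label{aPL}
r_k^2\leqslant\tfrac32g_k^2+4\Delta^2\qquad\text{and}\qquad r_k\leqslant g_k+2\Delta.
\end{equation}

\medskip\noindent\textbf{The function value.}
We need to show that $r_N^2\leqslant11\Delta^2$. If $g_N\leqslant2\Delta$, this follows from \eqref{aPL}. Otherwise $N\geqslant\frac{8L}{\mu}\ln T$. By \eqref{adescent}, $L_k\leqslant2L$ and \eqref{aPL},
\[
r_k^2-r_{k+1}^2\geqslant\frac{\mu}{4L}(g_k^2-4\Delta^2)\geqslant\frac{\mu}{6L}(r_k^2-10\Delta^2).
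\]
Moreover, $r_0^2-10\Delta^2=(2T-9)\Delta^2\leqslant T^{4/3}\Delta^2$, because $2T-9\leqslant T$ for $1\leqslant T\leqslant8$ and $2T\leqslant T^{4/3}$ for $T\geqslant8$. Hence
\[
r_N^2-10\Delta^2\leqslant\left(1-\frac{\mu}{6L}\right)^NT^{4/3}\Delta^2\leqslant\Delta^2.
\]

\medskip\noindent\textbf{The distance.}
By \eqref{adescent} and \eqref{aPL}, we have $2r_k(r_k-r_{k+1})\geqslant\frac{\mu}{2L_k}\,r_k(g_k-2\Delta)$ for $k<N$. Thus
\[
\|x_{k+1}-x_k\|=\frac{g_k}{2L_k}\leqslant\frac2\mu(r_k-r_{k+1})+\frac{\Delta}{L_{\min}}.
\]
We sum over $k<N$ and use $r_0-r_N\leqslant r_0-\Delta\leqslant\sqrt2\,D$, $N\leqslant\frac{8L}{\mu}\ln T+1$ and $L_{\min}\geqslant\mu/4$:
\[
\|x_N-x_0\|\leqslant\frac{2\sqrt2\,D}{\mu}+\frac{8\gamma\Delta}{\mu}\ln T+\frac{4\Delta}{\mu}.
\]
Since $T\geqslant1$ means $\Delta\leqslant D$, and $2\sqrt2+4<7$, estimate \eqref{adaptdist} follows. \qed

\end{document}
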